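\documentclass[twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\pure}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\pl}{\mathrm{par}}
\newcommand{\PPTp}{\mathbf{PPTp}}

\begin{document}

\title{On replacing quantum channels by shared states:\\
unit-rate port-based teleportation and exact Choi-state simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

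\begin{abstract}
We study when uses of a finite-dimensional quantum channel can be made
before their inputs exist and redeemed later by forward classical
communication. We give a port-based teleportation scheme that accepts
its inputs one at a time, and a closed formula for its action inside any
adaptive protocol. The scheme teleports $n$ independent $d$-dimensional
systems with known marginal states through $n+m$ ports, with infidelity
at most $\pi^2d^4n/m^2$ for the whole block. For such sources,
port-based teleportation therefore has rate one. For identical mixed
marginals, $m/\sqrt n\to\infty$ is also necessary for the error to
vanish. We deduce that, when classical communication is free, adaptivity
does not increase the asymptotic rate at which a known memoryless
channel produces copies of any given state. The same holds for networks
of single-sender channels used in a fixed order. With another resource
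state, $\lceil(d^2-1)n/\epsilon\rceil$ parallel uses of an unknown
channel reproduce any $n$ adaptive uses exactly, apart from a heralded
failure of probability at most $\epsilon$. Finally, we answer a question
of Leung and Matthews by characterising the channels that can be
implemented exactly from one copy of their Choi state with forward
classical communication. A qubit-to-qubit channel has this property if
and only if it is unital or entanglement breaking.
\end{abstract}

\maketitle

\section{Introduction}

Much of what is known about channels assisted by classical communication
comes from trading the channel for a shared state. Bennett, DiVincenzo,
Smolin and Wootters \cite{BDSW} observed that a Pauli channel can be
recovered by teleporting through its Choi state. For such a channel, all
transmissions can be made at the start of a protocol, and coding becomes
a problem about states. The argument extends to channels with enough
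symmetry \cite{CDP}, and it underlies many bounds on two-way assisted
capacities \cite{PLOB,Cope}.

Leung and Matthews \cite{LM} used it to relate their PPT-preserving
codes to the distillation protocols of Rains \cite{Rains}. They gave a
covariance condition under which one Choi state and forward classical
communication implement the channel exactly, and asked for a complete
characterisation. They also noted that protocols with feedback between
the channel uses need not fit their framework. Both points concern how
much is lost when a channel is used in advance. We treat this question
for a single exact use and for many approximate uses.

Without symmetry, the natural tool is the port-based teleportation of
Ishizaka and Hiroshima \cite{IH}. The receiver's only correction is to
select one of many \emph{ports}, and this commutes with any channel
applied to all of them \cite{PLLP}. The drawback is the number of ports.
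The optimal single-input error falls as the inverse square of that number
\cite{CLM}, so treating $n$ uses separately at fixed total error takes
of order $n^{3/2}$ ports. Recycling the resource \cite{SHO,twostep} and
teleporting several inputs jointly \cite{KMSH,MSK} improve on this.
However, the guarantees of vanishing block error that we know of require
the inputs to be a vanishing fraction of the ports.

The closest earlier work is recent. Pirandola \cite{Pir} showed that the
two-way quantum capacity of the amplitude damping channel is a
distillation rate of its output states. Singh and Wilde \cite{SW} proved
this for every finite-dimensional channel, and for secret key as well;
see \cite{bosonic} for infinite dimensions. These arguments simulate many
independent runs of an adaptive protocol, a device that we also use. The
simulation in \cite{SW} consumes one shared state per use and has small
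error on each run separately. This suffices for distillable entanglement
and key, which are strongly superadditive. To produce copies of a general
state, one must control the joint error of all the runs. We obtain that
control at the same rate. Our resource is entangled across the channel
uses, whereas that of \cite{SW} is a product of identical states.

The paper is organised as follows. Section \ref{prelims} fixes notation,
and Section \ref{classes} defines the classes of protocols.

Section \ref{seq} contains the main construction. We identify resource
states with polynomials on the unitary group, and show that teleporting
one input acts as the adjoint of multiplication by the matrix variable.
A first consequence is an exact, heralded simulation of $n$ adaptive uses
by $n+m$ parallel uses, with success probability at least
$(m/(n+m))^{d^2-1}$. Here $d$ is the input dimension.

In Section \ref{unit} we show that $n$ independent inputs with known
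marginals can be teleported through $n+m$ ports with vanishing block
error whenever $m/\sqrt n\to\infty$. For identical mixed marginals this
condition is sharp, and ports prepared as independent copies of the
source achieve no positive rate.

In Section \ref{rates} we prove that, with free classical communication,
adaptive and parallel protocols produce any target state at the same
rate. The target may be mixed, bound entangled or multipartite, and the
channel may be replaced by a network of single-sender channels used in a
fixed order. We also extend the semidefinite programming bound of
\cite{LM} to protocols with feedback.

Section \ref{exact} answers the question of Leung and Matthews. Every
channel that is implemented exactly by its Choi state reduces to
covariant restrictions of itself. If the Choi state has full Schmidt
number, the channel itself must be covariant.

\section{Preliminaries}\label{prelims}

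All systems are finite-dimensional. An \emph{operation}, or channel, is a
completely positive trace-preserving map. We omit identity factors and
write composition as a product. For an operator $K$, the calligraphic
letter $\mc K$ denotes the map $X\mapsto KXK^\dagger$. The fidelity is
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The trace distance is at
most $\sqrt{1-F}$, and $\omega\ge p\rho$ implies
$F(\omega,\sigma)\ge pF(\rho,\sigma)$.

We use two standard facts. First, two Stinespring isometries of one
operation differ by an isometry between their environments, once the
second environment has been made large enough. In particular, every Kraus
representation arises from a measurement of the environment. Second, by
Schur--Weyl duality, the operators on $(\CC^d)^{\otimes k}$ that commute
with permutations are spanned by the $u^{\otimes k}$ with $u\in U(d)$.
Such an operator $X$ is therefore determined by the numbers
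$\tr Xu^{\otimes k}$.

Fix $d\ge2$, and let $dg$ be the Haar probability measure on $U(d)$. Let
$P_k\subset L^2(U(d))$ be the space of homogeneous polynomials of degree
$k$ in the entries of $g$, with no complex conjugates. Let $\Pi_k$ be the
orthogonal projector onto $P_k$. Such a polynomial is determined by its
values on $U(d)$, so
\begin{equation}
 D_k:=\dim P_k=\binom{k+d^2-1}{d^2-1}.
\end{equation}
We regard elements of $P_k\otimes\mc H$ as $\mc H$-valued functions of
$g$. The group acts unitarily on $P_k$ by $(r_uf)(g)=f(gu)$.

Let $\kappa_k\in P_k$ be the vector with $\ip{\kappa_k}{f}=f(\one)$ for
all $f\in P_k$. For an orthonormal basis $\{e_\alpha\}$ of $P_k$, the
function $\sum_\alpha|e_\alpha(g)|^2$ does not depend on the basis. It is
therefore invariant under every $r_u$, and so equals its integral $D_k$.
Evaluating it at $g=\one$ gives
\begin{equation}\label{kappa}
 \|\kappa_k\|^2=D_k .
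\end{equation}

\section{Classes of protocols}\label{classes}

Let $\mc N$ be a channel from Alice to Bob with input space $\CC^d$ and
Stinespring isometry $V$. Different uses of $\mc N$ have independent
environments.

An \emph{adaptive protocol} alternates $n$ uses of $\mc N$ with other
operations, which may act on quantum memories and include feedback. In a
\emph{parallel protocol}, Alice first prepares a state locally, called
the \emph{probe}, and sends parts of it through all the uses. Every other
operation takes place afterwards.

Given an adaptive protocol, we replace each operation by an isometry
$U_j$ and keep all the environments. For $h\in U(d)$, put
\begin{equation}\label{Psi}
 \Psi(h):=U_nVh\,U_{n-1}Vh\cdots U_1Vh\,U_0\ket0 .
\end{equation}
This is the final vector when every channel input is first rotated by
$h$, so the protocol itself produces $\Psi(\one)$. Since
$g^{-1}=g^\dagger$, for each fixed vector $w$ we have
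\begin{equation}\label{poly}
 \big(g\mapsto\ip{\Psi(g^{-1})}{w}\big)\in P_n .
\end{equation}

\begin{definition}
In a \emph{port-based simulation} with $m$ spare ports, Alice prepares a
probe on a private register and $n+m$ ports, each of dimension $d$. She
sends every port through $\mc N$. Whenever the adaptive protocol calls
for a channel use, she applies an instrument to the input and her
register, and announces a port that has not yet been selected. Bob takes
the output of that port as the output of the use.
\end{definition}

The result is a parallel protocol with $n+m$ uses. The only operations
added to the original ones are local operations and forward classical
communication. When $\mc N$ is the identity, this is port-based
teleportation of $n$ systems through $n+m$ ports. The \emph{fidelity of
the simulation} is the fidelity between $\Psi(\one)$ and the final state
of the protocol's systems, including their environments.

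Our instruments have an extra outcome called \emph{failure}. Once it has
occurred, Alice always announces the first available port.

\section{Sequential port-based teleportation}\label{seq}

We first associate a probe to each polynomial. The space $P_k$ is spanned
by the matrix elements of $g^{\otimes k}$, so $r_u$ is a quotient of a
direct sum of copies of $u^{\otimes k}$. By complete reducibility, there
is an isometry $J_k^0$ from $P_k$ to a register and $k$ ports with
$J_k^0r_u=u^{\otimes k}J_k^0$. Let $W_\pi$ permute the ports, and set
\[
 J_k:=\frac1{\sqrt{k!}}\sum_{\pi\in S_k}\ket\pi\otimes W_\pi J_k^0 ,
\]
where $\ket\pi$ joins Alice's register. Then
\begin{equation}\label{J}
 J_k^\dagger u^{\otimes k}J_k=r_u ,
\end{equation}
and for every $X$ the marginal of $J_kXJ_k^\dagger$ on the ports commutes
with permutations.

\begin{theorem}\label{main}
There are instruments for Alice, depending only on $d$ and the number of
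ports still available, with the following property. Take any channel with
input $\CC^d$, any adaptive protocol with $n$ uses, any $m\ge0$ and any
unit vector $f\in P_{n+m}$. In the event that no failure occurs, the
simulation with probe $J_{n+m}f$ leaves the protocol's systems in the
subnormalised state $\tr_{P_m}\pure\Xi$, where
\begin{equation}\label{master}
 \Xi=\Pi_m\big[f(g)\,\Psi(g^{-1})\big].
\end{equation}
\end{theorem}

Apart from the projector, (\ref{master}) says that all the inputs undergo
one common rotation, drawn with density $|f|^2$.

\begin{proof}
Suppose that $k\ge1$ ports are available. Define
\[
 T:P_{k-1}\otimes\CC^d\to P_k\otimes\CC^d,\qquad (Ty)(g)=g\,y(g).
\]
This is an isometry because $g$ is unitary, and
$T^\dagger y=\Pi_{k-1}[g^{-1}y(g)]$. Moreover,
\begin{equation}\label{fell}
 T(r_u\otimes u)=(r_u\otimes\one)T,
\end{equation}
since both sides send $y$ to the function $g\mapsto gu\,y(gu)$. (This is
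Fell's absorption identity, restricted to polynomials.) The projector
$Q=TT^\dagger$ therefore commutes with $r_u\otimes\one$.

The isometry $J_k\otimes\one$ on $P_k\otimes\CC^d$ describes the
situation before the step, with Alice holding the input. On the same
domain, define
\begin{align*}
 Z_0&=(J_k\otimes\one)(\one-Q),\\
 Z_i&=k^{-1/2}\,W_i(J_{k-1}\otimes\one)T^\dagger,\qquad 1\le i\le k.
\end{align*}
In $Z_0$ the factor $\CC^d$ stays with Alice. In $Z_i$ it becomes a port,
and $W_i$ inserts it in position $i$ among the other $k-1$. Let
$Z=\bigoplus_iZ_i$, with the label $i$ held by Alice. By (\ref{J}) and
(\ref{fell}),
\begin{align*}
 Z^\dagger u^{\otimes k}Z
 &=(r_u\otimes\one)(\one-Q)+T(r_u\otimes u)T^\dagger\\
 &=r_u\otimes\one
 =(J_k\otimes\one)^\dagger u^{\otimes k}(J_k\otimes\one).
\end{align*}
Taking $u=\one$ shows that $Z$ is an isometry. Its port marginals commute
with permutations, because the extra port is inserted at a uniformly
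random position. By Schur--Weyl duality, $Z$ and $J_k\otimes\one$ thus
dilate the same channel into the $k$ ports. They consequently differ by
an isometry on Alice's side. Her instrument applies this isometry and
reads $i$. She treats $i=0$ as failure, and otherwise announces port $i$.

Each outcome $i\ge1$ therefore applies $k^{-1/2}T^\dagger$ to the
polynomial and the input. It places the factor $\CC^d$ in the announced
port, and leaves the new polynomial encoded by $J_{k-1}$. These are
operator identities, so they hold whatever the polynomial and the input
are entangled with.

The same isometry $V$ acts on every port, and nothing else acts on a port
before it is selected. In the analysis we may thus postpone $V$ on each
port until its selection. Multiplication by $g$ raises the degree by one,
so $\Pi_kg\,\Pi_{k-1}=g\,\Pi_{k-1}$. Taking adjoints gives
\[
 \Pi_{k-1}\,g^{-1}\,\Pi_k=\Pi_{k-1}\,g^{-1}.
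\]
The projectors commute with $V$ and with the $U_j$. When the $n$ steps
are composed, all the projectors but the last can therefore be dropped.
Each of the $(n+m)!/m!$ successful sequences of announcements produces
the vector $\sqrt{m!/(n+m)!}\;J_m\Xi$. Summing over these sequences and
discarding the register and the spare ports proves the claim.
\end{proof}

Our first choice of $f$ removes the rotation altogether.

\begin{corollary}\label{herald}
There is a port-based simulation, depending only on $d$, $n$ and $m$,
which for every channel and every adaptive protocol succeeds with
probability
\begin{equation}\label{prob}
 \frac{D_m}{D_{n+m}}\ \ge\ \Big(\frac m{n+m}\Big)^{d^2-1}
\end{equation}
and then reproduces $\Psi(\one)$ exactly. In particular, for
$0<\epsilon<1$, a total of $\lceil(d^2-1)n/\epsilon\rceil$ parallel uses
makes the failure probability at most $\epsilon$.
\end{corollary}

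\begin{proof}
Take $f=\kappa_{n+m}/\sqrt{D_{n+m}}$. For $a\in P_m$ and a vector $w$,
the function $a(g)\ip{\Psi(g^{-1})}w$ lies in $P_{n+m}$ by (\ref{poly}).
Hence
\begin{align*}
 \ip{a\otimes w}{\kappa_{n+m}\Psi(g^{-1})}
 &=\overline{a(\one)}\,\ip w{\Psi(\one)}\\
 &=\ip{a\otimes w}{\kappa_m\otimes\Psi(\one)}.
\end{align*}
So $\Xi=D_{n+m}^{-1/2}\,\kappa_m\otimes\Psi(\one)$. By (\ref{kappa}), its
squared norm is
\[
 \frac{D_m}{D_{n+m}}=\prod_{j=1}^{d^2-1}\frac{m+j}{n+m+j}.
\]
This gives (\ref{prob}), whose right side is at least
$1-(d^2-1)n/(n+m)$.
\end{proof}

The probability $D_m/D_{n+m}$ is the optimum found by Mozrzymas,
Studzi\'nski and Kopszak \cite{MSK} when all $n$ inputs are present at
once. The corollary attains it even when each input depends on the
previous outputs. The simulation does not depend on the channel, so it
also applies to discriminating, estimating or learning an unknown
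channel. At fixed input dimension and fixed additional error, adaptivity
saves at most a constant factor in the number of uses for any such task.

\section{Teleportation at unit rate}\label{unit}

Corollary \ref{herald} needs $m\gg n$ for a small failure probability. To
reach $m\ll n$, we fit the probe to the protocol. We need a polynomial
concentrated near the scalar matrices, of the kind used in the optimal
estimation of a unitary \cite{Kahn,YRC}. For a single input, a
correspondence between that problem and port-based teleportation was
found in \cite{Yoshida}. For $m\ge1$, write
\[
 \varepsilon_m:=\pi^2d^4/m^2 .
\]

\begin{lemma}\label{window}
There is a unit vector $a\in P_m$, invariant under conjugation of $g$,
such that
\[
 \int|a(g)|^2\Big(1-\frac{|\tr g|^2}{d^2}\Big)dg\le\varepsilon_m .
\]
\end{lemma}

The construction is recalled in Appendix \ref{apdx}.

\begin{theorem}\label{unitrate}
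Suppose that a protocol consists of $L$ independent adaptive runs, which
use $\mc N$ respectively $k_1,\dots,k_L$ times. For every $m\ge1$, it has
a port-based simulation with $m$ spare ports and fidelity at least
\begin{equation}\label{unitbound}
 1-\varepsilon_m\sum_{l=1}^Lk_l^2 .
\end{equation}
The probe depends on the protocol and the channel.

In particular, $n$ systems in a known product state
$\rho_1\otimes\dots\otimes\rho_n$ can be teleported through $n+m$ ports
with fidelity at least $1-\pi^2d^4n/m^2$, measured on all the systems
together with their purification. In this case the probe depends only on
$m$ and the $\rho_l$.
\end{theorem}

\begin{proof}
Let $n=\sum_lk_l$ and $c(g)=\ip{\Psi(g^{-1})}{\Psi(\one)}$. Then
$c\in P_n$ and $c(\one)=1$. With $a$ from Lemma \ref{window}, the product
$ac$ is a nonzero element of $P_{n+m}$, and we take $f=ac/\|ac\|$. By
(\ref{master}),
\[
 \ip{a\otimes\Psi(\one)}\Xi=\int\overline{a(g)c(g)}\,f(g)\,dg=\|ac\| .
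\]
The fidelity of the simulation is therefore at least
\begin{equation}\label{ac}
 \int|a(g)|^2|c(g)|^2\,dg .
\end{equation}

Put $h=g^{-1}$ and $z=\tr h/d$. The operator
$\int|a|^2(h-z)^\dagger(h-z)\,dg$ commutes with every unitary, because
$a$ is conjugation invariant. Taking its trace shows that it equals
$\int|a|^2(1-|z|^2)\,dg$ times the identity. Thus every unit vector $v$
that does not depend on $g$ satisfies
\begin{equation}\label{onestep}
 \int|a|^2\,\|(h-z)v\|^2\,dg\le\varepsilon_m .
\end{equation}

Let $\phi(h)$ be the vector (\ref{Psi}) for a single run with $k$ uses.
Let $v_j$ be the state of that run just before use $j$, in the absence of
rotations. Replacing the factors $h$ by $z$ one at a time, starting with
the earliest, and using $|z|\le1$, we obtain
\[
 \|\phi(h)-z^k\phi(\one)\|\le\sum_{j=1}^k\|(h-z)v_j\| .
\]
The quantity $1-|\ip{\phi(h)}{\phi(\one)}|^2$ is the squared distance
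from $\phi(h)$ to the line through $\phi(\one)$. By (\ref{onestep}) and
the triangle inequality in $L^2$, its average with density $|a|^2$ is at
most $k^2\varepsilon_m$.

Finally, $c$ is the product of the overlaps of the individual runs, and
$1-\prod_lx_l\le\sum_l(1-x_l)$ for $x_l\in[0,1]$. Inserting this in
(\ref{ac}) gives (\ref{unitbound}). The last statement is the case
$k_l=1$, where $c(g)=\prod_l\tr\rho_lg$.
\end{proof}

Some knowledge of the source is unavoidable. If $m<n$, the ports cannot
be ready to supply both $n$ zeros and $n$ ones. A similar count shows that
the overhead in Theorem \ref{unitrate} has the right order, and that the
choice of probe matters.

\begin{proposition}\label{converse}
Let $\rho$ be a fixed state that is not pure. Consider any port-based
teleportation of $n$ systems in the state $\rho^{\otimes n}$ through
$n+m$ ports, whose fidelity (including the purification) tends to one.
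Then
(i) $m/\sqrt n\to\infty$;
(ii) if the ports are in the state $\rho^{\otimes(n+m)}$, then
$m/n\to\infty$.
\end{proposition}

\begin{proof}
Purify each input separately, and choose a Schmidt vector with weight
$q\in(0,1)$. Measure the references and the ports in the Schmidt bases.
Let $X$ count the occurrences of the chosen vector among the references,
and let $Y$ count them among all the ports. Alice acts on neither set of
systems, and $Y$ is unchanged by reordering the ports. Hence $X$ and $Y$
are independent, and $X$ is binomial with parameters $n$ and $q$.

(i) In the target state, the count on the selected ports equals $X$. The
fidelity is thus at most
\[
 \Pr[Y-m\le X\le Y]\le\max_y\Pr[y-m\le X\le y].
\]
By the central limit theorem, this stays bounded away from one for large
$n$ along any subsequence with $m=O(\sqrt n)$.

(ii) The target is pure, so fidelity tending to one forces the spare
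ports to decouple from it. The law of $(X,Y)$ is then within $o(1)$ in
total variation of the law of $(X,X+Y')$, for some $Y'$ independent of
$X$. Write $\hat X=\mathbb E\,e^{iX/\sqrt n}$, and likewise for $Y$ and
$Y'$. Testing the two laws on $e^{iY/\sqrt n}$ and on
$e^{i(Y-X)/\sqrt n}$ gives
\[
 \hat Y=\hat X\hat Y'+o(1),\qquad
 \hat Y\,\overline{\hat X}=\hat Y'+o(1).
\]
So $\hat Y(1-|\hat X|^2)\to0$. Since $|\hat X|^2\to e^{-q(1-q)}$ and
$|\hat Y|=|\hat X|^{1+m/n}$, we must have $m/n\to\infty$.
\end{proof}

\section{Adaptive protocols and conversion rates}\label{rates}

We now allow several parties and a \emph{network} of known channels
$\mc N_1,\dots,\mc N_s$. The input of each channel belongs to one party,
while its output may be divided among several. By locally enlarging the
inputs, we may assume that all have dimension $d$. A protocol of
\emph{length} $n$ starts from a product state and uses each channel $n$
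times, in an order fixed in advance. It is parallel if all the uses come
first, on locally prepared probes.

Let $\Omega$ be a class of operations closed under composition and tensor
products. We assume that it contains all local operations, and classical
communication from the sender of each channel to its receivers. Examples
are LOCC, the separable operations and the PPT-preserving operations.

\begin{definition}
Let $F^\Omega_\ad(n,\tau)$ be the supremum of the fidelity with a state
$\tau$ over adaptive protocols of length $n$ whose other operations lie
in $\Omega$. For a state $\sigma$ shared among the parties, put
\begin{align*}
 R^\Omega_\ad(\sigma)&=\sup\{r:\lim_n
  F^\Omega_\ad(n,\sigma^{\otimes\lfloor rn\rfloor})=1\},\\
 \tilde R^\Omega_\ad(\sigma)&=\sup\{r:\limsup_n
  F^\Omega_\ad(n,\sigma^{\otimes\lfloor rn\rfloor})>0\}.
\end{align*}
The second quantity is the strong converse rate. We define
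$F^\Omega_\pl$, $R^\Omega_\pl$ and $\tilde R^\Omega_\pl$ in the same way
for parallel protocols.
\end{definition}

\begin{theorem}\label{noadapt}
For every such network and class $\Omega$, and every state $\sigma$,
\[
 R^\Omega_\ad(\sigma)=R^\Omega_\pl(\sigma),\qquad
 \tilde R^\Omega_\ad(\sigma)=\tilde R^\Omega_\pl(\sigma).
\]
\end{theorem}

\begin{proof}
Parallel protocols are special adaptive ones, so only one direction needs
proof. Give each channel its own ports and its own polynomial $f_e$. The
proof of Theorem \ref{main} applies to each set of ports and yields
\begin{equation}\label{masternet}
 \Xi=\Pi_m^{\otimes s}\Big[\prod_ef_e(g_e)\,
 \Psi(g_1^{-1},\dots,g_s^{-1})\Big],
\end{equation}
where $g_e^{-1}$ rotates the inputs of $\mc N_e$. The simulation is a
parallel protocol with operations in $\Omega$.

Choosing every $f_e$ as in Corollary \ref{herald} gives
\begin{equation}\label{compare}
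 F^\Omega_\pl(n+m,\tau)\ge(D_m/D_{n+m})^s\,F^\Omega_\ad(n,\tau).
\end{equation}
For fixed $\eta>0$ and $m=\lceil\eta n\rceil$, the prefactor is bounded
away from zero by (\ref{prob}). Hence
$\tilde R^\Omega_\pl\ge\tilde R^\Omega_\ad/(1+\eta)$, which proves the
second equality.

For the first, we claim that $L$ independent runs of a protocol of length
$k$ can be simulated, with $m$ spare ports per channel, with fidelity at
least
\begin{equation}\label{netbound}
 1-8s^3d\,Lk^2\varepsilon_m .
\end{equation}
For $s=1$ this follows from Theorem \ref{unitrate}. In general the probes
of different senders must be prepared separately, so we use a product of
polynomials.

Let $\phi$ describe one run, and put
\[
 b(g_1,\dots,g_s)=\ip{\phi(g_1^{-1},\dots,g_s^{-1})}{\phi(\one,\dots,\one)} .
\]
Let $b_e(g_e)$ be the value of $b$ when all the other arguments are
$\one$, and let $b'=\prod_eb_e$. Take $f_e=ab_e^L/\|ab_e^L\|$. The overlap
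of (\ref{masternet}) with $a^{\otimes s}\otimes\Psi(\one,\dots,\one)$ is
\begin{equation}\label{I}
 I=\int(\bar b\,b')^L\prod_e|a(g_e)|^2\,dg_e
\end{equation}
divided by $\prod_e\|ab_e^L\|\le1$.

By homogeneity, $\bar b\,b'$ is unchanged when any $g_e$ is multiplied by
a phase. To estimate it we may therefore assume $\tr g_e\ge0$. Let
$\delta=\max_e\|g_e-\one\|$. Then
\[
 \delta^2\le\sum_e2(d-|\tr g_e|)
 \le2d\sum_e\Big(1-\frac{|\tr g_e|^2}{d^2}\Big),
\]
so the average of $\delta^2$ in (\ref{I}) is at most $2sd\varepsilon_m$.

Both $b$ and $b'$ are matrix elements, between unit vectors, of a product
of fixed contractions and $t=sk$ factors $g_e$. Write each factor as
$\one+(g_e-\one)$ and expand. Both have constant term $1$, and by the
definition of the $b_e$ they have the same first-order terms. Group the
remaining terms by the positions of their first two factors $g_e-\one$.
Within a group the later factors sum back to unitaries, so each group has
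modulus at most $\delta^2$. Hence
\[
 |b-b'|\le2\binom t2\delta^2\le t^2\delta^2 .
\]
The rotations move $\phi$ by at most $t\delta$ in norm, so also
$1-|b|^2\le t^2\delta^2$. Since $|b|,|b'|\le1$,
\[
 \operatorname{Re}(\bar b\,b')^L\ge|b|^{2L}-L|b-b'|\ge1-2Lt^2\delta^2 .
\]
Thus $\operatorname{Re}I\ge1-4s^3dLk^2\varepsilon_m$, which implies
(\ref{netbound}).

Now let $r<R^\Omega_\ad(\sigma)$. Take protocols of length $k$ that
produce $\sigma^{\otimes\lfloor rk\rfloor}$ within trace distance
$\gamma_k\to0$, and fix $\eta>0$. For each $n$, put
\[
 k=\Big\lfloor\frac n{(1+\eta)L}\Big\rfloor,\qquad m=n-Lk\ge\eta Lk .
\]
Let $L=L(n)$ tend to infinity slowly enough that $k\to\infty$ and
$L\gamma_k\to0$. The infidelity in (\ref{netbound}) is at most
$8\pi^2s^3d^5/(\eta^2L)$, whatever the value of $k$. The simulation of
$L$ runs is therefore a parallel protocol of length $n$ that produces
$\sigma^{\otimes L\lfloor rk\rfloor}$ with vanishing error. Its rate
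tends to $r/(1+\eta)$, and $\eta$ is arbitrary.
\end{proof}

It matters here that one set of ports serves all the rounds. This lets
$L$ grow arbitrarily slowly compared with $k$, so that no assumption is
needed on how fast $\gamma_k$ decays.

We can now return to PPT-preserving codes for a single channel. Let
$F^\PPTp(\mc N,K)$ be their optimal channel fidelity at size $K$, and let
$Q^\PPTp(\mc N)$ be their capacity. With $N$ the Choi matrix and $\Gamma$
the transpose on Bob's system, Leung and Matthews \cite{LM} show that
$F^\PPTp(\mc N,K)$ is the maximum of $\tr N^T\Lambda$ over input states
$\rho$ and operators $\Lambda$ with
\[
 0\le\Lambda\le\rho\otimes\one,\qquad
 \pm\Lambda^\Gamma\le\rho\otimes\one/K .
\]

\begin{corollary}
Suppose that $n$ uses of $\mc N$, interleaved with PPT-preserving
operations, produce a maximally entangled state of rank $K$ with fidelity
$F$. Then, for every $m\ge0$,
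\[
 F\le\frac{D_{n+m}}{D_m}\,F^\PPTp(\mc N^{\otimes(n+m)},K).
\]
The optimal asymptotic rate of such protocols is $Q^\PPTp(\mc N)$.
\end{corollary}

\begin{proof}
Substitute $\Lambda=\rho^{1/2}E\rho^{1/2}$ on the support of $\rho$. The
constraints become $0\le E\le\one$ and $\pm E^\Gamma\le\one/K$. Up to a
global transpose, this is Rains' program \cite{Rains} for the optimal
PPT-preserving distillation fidelity of the state obtained by sending
half of a purification of $\rho$ through the channel. So
$F^\PPTp(\mc N^{\otimes n},K)$ is the optimal fidelity of parallel
protocols. Now apply (\ref{compare}) and Theorem \ref{noadapt}.
\end{proof}

\section{Exact simulation from one Choi state}\label{exact}

We turn to a single use and no error. Let $\nu_\rho$ be the state obtained
by sending half of a purification of $\rho$ through $\mc N$, so that
$\nu_{\one/d}$ is the Choi state. Suppose that Alice measures an input
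together with her half of $\nu_\rho$ and sends the outcome $k$, and that
Bob applies an operation $\mc D_k$ to his half. If the resulting channel
is exactly $\mc N$, we say that $\nu_\rho$ \emph{implements} $\mc N$.

Write $\mc C\simeq\mc C'$ when each of two channels is obtained from the
other by an operation on the output. The input unitaries $U$ with
$\mc C\,\mc U\simeq\mc C$ form a closed group $G(\mc C)$. We call $\mc C$
\emph{covariant} if this group acts irreducibly. This is the usual
condition \cite{CDP,LM}, except that Bob's corrections need not be
unitary.

\begin{definition}
Let $S$ be a nonzero subspace of $\CC^d$, with projector $\one_S$, and
let $\mc N_S$ be the restriction of $\mc N$ to inputs on $S$. We call $S$
a \emph{covariant core} of $\mc N$ if
(a) $\mc N_S$ is covariant, and
(b) one use of $\mc N_S$ and forward classical communication reproduce
$\mc N$. Condition (b) means that
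\begin{equation}\label{core}
 \mc N=\sum_j\mc D_j\,\mc N_S\,\mc E_j
\end{equation}
for some operations $\mc D_j$ and operators $E_j:\CC^d\to S$ with
$\sum_jE_j^\dagger E_j=\one$.
\end{definition}

\begin{theorem}\label{choi}
The state $\nu_\rho$ implements $\mc N$ if and only if $\rho$ is a convex
combination of states $\one_S/\dim S$ with each $S$ a covariant core of
$\mc N$. In particular, the Choi state implements $\mc N$ if and only if
the identity is a positive combination of projectors onto covariant cores.
\end{theorem}

The subspaces found in the proof resemble the dark subspaces of Maassen
and K\"ummerer \cite{MK}, on which a measurement acts by isometries. We
obtain them by a convexity argument.

\begin{proof}
We may refine Alice's measurement to rank one. Outcome $k$ then transfers
her input to the channel input through an operator $K_k$. The $K_k$ that
arise are exactly the Kraus representations of the operation that
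discards its input and prepares $\rho$, since Alice holds the whole
environment of that operation. The channels obtainable from $\nu_\rho$,
with the same input and output spaces as $\mc N$, therefore form the set
\[
 \mathsf C(\rho)=\Big\{\sum_k\mc D_k\,\mc N\mc K_k:\
 \sum_k\mc K_k=\rho\tr\Big\}.
\]
Here $\sum_k\tr K_k^\dagger K_k=d$. So $\mc M\in\mathsf C(\rho)$ if and
only if the pair $(\rho\tr,\mc M)$ lies in the convex hull of the compact
set
\[
 \{(\mc K,\mc D\mc N\mc K):\ \tr K^\dagger K=d,\
 \mc D\text{ an operation}\}.
\]
This hull is compact. It follows that finitely many outcomes suffice, and
that both $\mathsf C(\rho)$ and
$\mathsf M=\{\rho:\mc N\in\mathsf C(\rho)\}$ are compact and convex.

Suppose first that $S$ is a covariant core of dimension $r$. By Schur's
lemma and Carath\'eodory's theorem, there are $U_k\in G(\mc N_S)$ and
probabilities $p_k$ with $\sum_kp_k\,\mc U_k=(\one_S/r)\tr$. Choose
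$\mc D'_k$ with $\mc D'_k\,\mc N_S\,\mc U_k=\mc N_S$. By (\ref{core}),
the operators $\sqrt{p_k}\,U_kE_j$ and the operations $\mc D_j\mc D'_k$
show that $\one_S/r\in\mathsf M$. Convexity of $\mathsf M$ gives the
`if' direction.

For the converse, it suffices to treat an extreme point $\rho$ of
$\mathsf M$. Choose $K_k$ and $\mc D_k$ with
\begin{equation}\label{fixed}
 \mc N=\sum_k\mc D_k\,\mc N\mc K_k,\qquad\sum_k\mc K_k=\rho\tr .
\end{equation}
Let $S$ be the support of $\rho$, and let $r=\dim S$. Every $K_k$ has its
range in $S$, so (\ref{fixed}) already gives condition (b). Put
$p_k=\tr K_k\rho K_k^\dagger$. If $p_k=0$ then $K_k$ vanishes on $S$, and
we omit such $k$ from now on. For the others, put
$\rho_k=K_k\rho K_k^\dagger/p_k$.

We first show that $\rho_k=\rho$. Substituting (\ref{fixed}) for $\mc N$
in the definition of $\mathsf C(\tau)$ shows that
\begin{equation}\label{incl1}
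 \mathsf C(\tau)\subseteq\mathsf C(\rho)\quad\text{for every state }\tau .
\end{equation}
Applying (\ref{fixed}) to a purification of $\rho$ gives
$\nu_\rho=\sum_kp_k\,\mc D_k\nu_{\rho_k}$, for suitable purifications of
the $\rho_k$. The channel produced by a fixed procedure is linear in the
shared state, so
\begin{equation}\label{incl2}
 \mathsf C(\rho)\subseteq\sum_kp_k\,\mathsf C(\rho_k).
\end{equation}
For a real linear functional $\ell$, let $\ell^*(\tau)$ be its maximum on
$\mathsf C(\tau)$. By (\ref{incl1}), $\ell^*(\rho_k)\le\ell^*(\rho)$. By
(\ref{incl2}), $\ell^*(\rho)\le\sum_kp_k\ell^*(\rho_k)$. Hence
$\ell^*(\rho_k)=\ell^*(\rho)$ for all $k$ and $\ell$. Compact convex sets
are determined by these maxima, so $\mathsf C(\rho_k)=\mathsf C(\rho)$
and $\rho_k\in\mathsf M$. Since $\rho=\sum_kp_k\rho_k$ is extreme,
$\rho_k=\rho$.

Next we show that $\rho$ is maximally mixed on $S$. By the previous step,
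$U_k=p_k^{-1/2}\rho^{-1/2}K_k\rho^{1/2}$ is a unitary on $S$. For $X$
supported on $S$, the second equation in (\ref{fixed}) becomes
\[
 \sum_kp_k\,U_k\rho^{-1/2}X\rho^{-1/2}U_k^\dagger=\one_S\tr X .
\]
Its trace reads $\tr\rho^{-1}X=r\tr X$, so $\rho=\one_S/r$. Therefore
$K_k=\sqrt{p_k}\,U_k$ on $S$, and
\begin{equation}\label{walk}
 \mc N_S=\sum_kp_k\,\mc D_k\,\mc N_S\,\mc U_k,\quad
 \sum_kp_k\,\mc U_k=\frac{\one_S}r\tr .
\end{equation}

It remains to prove condition (a). For a real linear functional $\ell$
and a unitary $U$ on $S$, define the continuous function
\[
 \varphi(U)=\max_{\mc D}\ell(\mc D\,\mc N_S\,\mc U).
\]
By (\ref{walk}), $\varphi(U)\le\sum_kp_k\varphi(U_kU)$. The two sides
have the same Haar integral, so they are equal everywhere. Expanding the
square now gives
\[
 \sum_kp_k\int\big(\varphi(U_kU)-\varphi(U)\big)^2dU=0,
\]
and thus $\varphi(U_k)=\varphi(\one_S)$. This holds for every $\ell$, so
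the compact convex sets $\{\mc D\,\mc N_S\,\mc U_k\}_{\mc D}$ and
$\{\mc D\,\mc N_S\}_{\mc D}$ coincide. That is, $U_k\in G(\mc N_S)$. By
the second equation in (\ref{walk}), only scalars commute with all the
$U_k$. Hence $G(\mc N_S)$ is irreducible.
\end{proof}

Recall that the Choi state has Schmidt number \cite{TH} less than $d$
exactly when the channel has a Kraus representation in which every
operator has rank less than $d$.

\begin{corollary}
(i) If the Choi state has Schmidt number $d$, then it implements $\mc N$
if and only if $\mc N$ is covariant, and no $\nu_\rho$ with
$\rho\ne\one/d$ implements $\mc N$.

(ii) A qubit-to-qubit channel is implemented by its Choi state if and
only if it is unital or entanglement breaking.
\end{corollary}

\begin{proof}
(i) By (\ref{core}), a core $S$ gives Kraus operators of rank at most
$\dim S$. The only possible core is therefore $\CC^d$.

(ii) An entanglement-breaking channel needs only classical communication.
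A unital qubit channel is a Pauli channel up to unitaries \cite{KR}, and
so is covariant. Conversely, suppose that $\mc N$ is implemented by its
Choi state and is not entanglement breaking. By (i), it is covariant.

As a linear map, $\mc N$ is invertible. Otherwise it annihilates a
direction of the Bloch ball, and is unchanged by reflecting its input
along that direction. Such a reflection is a transpose in a suitable
basis, so the Choi state would be PPT and hence separable
\cite{HHH,Ruskai}.

For $U\in G(\mc N)$, the map $\mc N\mc U\mc N^{-1}$ is thus an operation
whose inverse is an operation. It is therefore a unitary conjugation, and
fixes $\one$. So $\mc N^{-1}(\one)$ commutes with $G(\mc N)$ and is a
scalar, which means that $\mc N$ is unital.
\end{proof}

Covariance of $\mc N$ itself is not necessary in general, even for
channels that transmit quantum information.

\begin{example}
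Let $\mc N=\id_2\otimes\mc M$, where $\mc M$ performs the measurement
$\{\pure0,\one-\pure0\}$ on a qutrit and outputs only the result. Every
subspace $\CC^2\otimes\ket v$ is a covariant core, so the Choi state
implements $\mc N$. On the other hand, $G(\mc N)$ preserves the range of
the adjoint of $\mc N$. This range is an algebra whose minimal central
projectors have ranks $2$ and $4$. Both projectors are therefore fixed,
and $\mc N$ is not covariant.
\end{example}

\section{Conclusion}

We have shown that a single use of a channel can be replaced exactly by
one of its output states, with forward classical communication, only by
way of teleportation over covariant restrictions of the channel. For many
uses, on independent inputs with known marginals, no symmetry of the
channel is needed. Permuting the uses is enough, and any overhead that
grows faster than $\sqrt n$ makes the block error vanish. The same
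construction works inside adaptive protocols. With free classical
communication, feedback between the uses therefore does not increase the
rate at which any state can be produced.

Our probes are entangled across the uses, so Theorem \ref{noadapt} does
not reduce a general conversion rate to that of a single output state, as
\cite{SW} does for entanglement and key. Proposition \ref{converse} shows
that port-based teleportation through copies of the source cannot supply
such a reduction with vanishing block error, but other methods might. We
have not tried to minimise the classical communication. Finally, Theorem
\ref{choi} concerns forward communication only, and we leave the
corresponding classification for two-way communication open.

\appendix
\section{A polynomial concentrated near the scalars}\label{apdx}

We prove Lemma \ref{window} with sine weights on a lattice of partitions,
following \cite{YRC}. The characters $\chi_\lambda$ of $U(d)$ are
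orthonormal and conjugation invariant, and $\chi_\lambda\in P_m$ when
$\lambda$ is a partition of $m$ with at most $d$ rows. If $m<d^2$ then
$\varepsilon_m>1$, and any such character will do.

Otherwise, let $w=\lfloor m/d^2\rfloor$. For
$t=(t_2,\dots,t_d)\in\{0,\dots,w-1\}^{d-1}$, define $\lambda(t)$ by
\[
 \lambda_i=(d-i)w+t_i\quad(i\ge2),\qquad
 \lambda_1=m-\sum_{i\ge2}\lambda_i .
\]
We have $(d-1)w>\lambda_2>\dots>\lambda_d\ge0$ and
$\lambda_1\ge d^2w-(d-1)^2w>\lambda_2$. A box can therefore be added to
any row, and the Pieri rule gives
\begin{equation}\label{pieri}
 \chi_\lambda(g)\tr g=\sum_{i=1}^d\chi_{\lambda+e_i}(g).
\end{equation}

For $0\le j<w$, put
\[
 \beta_j=\sqrt{\frac2{w+1}}\,\sin\frac{\pi(j+1)}{w+1},
\]
and put $\beta_j=0$ for other $j$. Then $\sum_j\beta_j^2=1$ and
$\sum_j\beta_j\beta_{j+1}=\gamma$, where
$\gamma=\cos(\pi/(w+1))\ge0$. Define the unit vector
\[
 a=\sum_t\beta_{t_2}\cdots\beta_{t_d}\,\chi_{\lambda(t)} .
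\]
By (\ref{pieri}), $a\tr g=\sum_ia_i$, where $a_i$ is obtained from $a$ by
adding a box to row $i$ of every partition. A partition of $m+1$ is
determined by its rows $2,\dots,d$. In these coordinates, $a_1$ has the
same coefficients as $a$, while for $i\ge2$ the coefficients of $a_i$ are
shifted by one in $t_i$. Each inner product $\ip{a_i}{a_j}$ is thus $1$,
$\gamma$ or $\gamma^2$. Hence $\|a\tr g\|^2\ge d^2\gamma^2$, and
\[
 \int|a|^2\Big(1-\frac{|\tr g|^2}{d^2}\Big)dg
 \le\sin^2\frac\pi{w+1}\le\frac{\pi^2d^4}{m^2}.
\]

\begin{thebibliography}{99}

\bibitem{BDSW} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin and
W.~K. Wootters, Phys. Rev. A \textbf{54}, 3824 (1996).

\bibitem{CDP} G.~Chiribella, G.~M. D'Ariano and P.~Perinotti,
J. Math. Phys. \textbf{50}, 042101 (2009).

\bibitem{PLOB} S.~Pirandola, R.~Laurenza, C.~Ottaviani and L.~Banchi,
Nat. Commun. \textbf{8}, 15043 (2017).

\bibitem{Cope} T.~Cope, L.~Hetzel, L.~Banchi and S.~Pirandola,
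\emph{Simulation of non-Pauli channels}, arXiv:1706.05384.

\bibitem{LM} D.~Leung and W.~Matthews, \emph{On the power of
PPT-preserving and non-signalling codes}, arXiv:1406.7142.

\bibitem{Rains} E.~M. Rains, IEEE Trans. Inf. Theory \textbf{47}, 2921
(2001).

\bibitem{IH} S.~Ishizaka and T.~Hiroshima, Phys. Rev. Lett.
\textbf{101}, 240501 (2008).

\bibitem{PLLP} S.~Pirandola, R.~Laurenza, C.~Lupo and J.~L. Pereira,
\emph{Fundamental limits to quantum channel discrimination},
arXiv:1803.02834.

\bibitem{CLM} M.~Christandl, F.~Leditzky, C.~Majenz, G.~Smith,
F.~Speelman and M.~Walter, \emph{Asymptotic performance of port-based
teleportation}, arXiv:1809.10751.

\bibitem{SHO} S.~Strelchuk, M.~Horodecki and J.~Oppenheim,
Phys. Rev. Lett. \textbf{110}, 010505 (2013).

\bibitem{twostep} P.~Kopszak \emph{et al.}, \emph{Entanglement recycling
in two-step port-based teleportation}, preprint (2025).

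\bibitem{KMSH} P.~Kopszak, M.~Mozrzymas, M.~Studzi\'nski and
M.~Horodecki, Quantum \textbf{5}, 576 (2021).

\bibitem{MSK} M.~Mozrzymas, M.~Studzi\'nski and P.~Kopszak,
Quantum \textbf{5}, 477 (2021).

\bibitem{Pir} S.~Pirandola, \emph{Improved two-way capacity upper bounds
for amplitude-damping channels}, arXiv:2611.29650.

\bibitem{SW} V.~Singh and M.~M. Wilde, \emph{Two-way assisted quantum and
secret-key capacities from bipartite state distillation},
arXiv:2612.25102.

\bibitem{bosonic} \emph{Two-way quantum and secret-key capacities of
bosonic channels}, arXiv:2612.27191.

\bibitem{Kahn} J.~Kahn, Phys. Rev. A \textbf{75}, 022326 (2007).

\bibitem{YRC} Y.~Yang, R.~Renner and G.~Chiribella, Phys. Rev. Lett.
\textbf{125}, 210501 (2020).

\bibitem{Yoshida} S.~Yoshida, Y.~Koizumi, M.~Studzi\'nski, M.~T. Quintino
and M.~Murao, \emph{One-to-one correspondence between deterministic
port-based teleportation and unitary estimation}, arXiv:2408.11902.

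\bibitem{MK} H.~Maassen and B.~K\"ummerer, \emph{Purification of quantum
trajectories}, IMS Lecture Notes Monogr. Ser. \textbf{48}, 252 (2006).

\bibitem{TH} B.~M. Terhal and P.~Horodecki, Phys. Rev. A \textbf{61},
040301(R) (2000).

\bibitem{KR} C.~King and M.~B. Ruskai, IEEE Trans. Inf. Theory
\textbf{47}, 192 (2001).

\bibitem{HHH} M.~Horodecki, P.~Horodecki and R.~Horodecki,
Phys. Lett. A \textbf{223}, 1 (1996).

\bibitem{Ruskai} M.~B. Ruskai, Rev. Math. Phys. \textbf{15}, 643 (2003).

\end{thebibliography}

\end{document}
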